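# When Does Sparse-Reward ReenGAGE Converge? Stability Thresholds for the Exact Update

Claude

*Autonomous unpublished manuscript*

## Abstract

ReenGAGE (Levine and Feizi 2023) fits a goal-conditioned critic to both the value and the goal-gradient of its Bellman target. With sparse rewards, the gradient term is switched off on transitions that reach the goal. We ask whether this update converges under ideal conditions: unlimited data and capacity, exact minimization, a greedy actor, and goals replayed independently of transitions. We show that it need not, and determine when it can blow up.

Suppose rewards are binary, there are $K$ actions, the discount is $\gamma$, and no action reaches a goal in one step with probability above $\rho<1$. Over general goal spaces, exponential blow-up is possible exactly when $K\gamma^2>1-\rho$. The extremal examples have finitely many states, and their goals lie on a union of line segments. For uniform goals on a torus of fixed dimension $d\ge2$ and fixed $\gamma$, the least number of actions that permits blow-up is $\exp(\Theta(1/\rho))$ as $\rho\to0$. Two actions suffice for permanent oscillation at every $\gamma$ and $\rho$. These results hold for every positive gradient weight. Removing the switch restores convergence, to the optimal values of a smoothed reward.

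## Introduction

Goal-conditioned Q-learning fits a function of the goal to a target that is also a function of the goal. Levine and Feizi (2023) use this observation to supervise the critic with the target's gradient. A sparse reward has no useful gradient, so their loss contains a *mask*: gradients are matched only on transitions that miss the goal. They point out that the mask biases the gradient target in stochastic environments.

A bias in a bootstrapped target is fed back into the next target. This raises a question that, to our knowledge, has not been studied: **does the masked update converge at all?** Without the gradient term, exact fitting is value iteration, which always converges. The classical divergence examples for fitted value iteration rely on a restricted function class. We show that the mask causes divergence with no such restriction.

Our contributions concern the exact update, with binary rewards and one-step success probabilities at most $\rho<1$:

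1. We find the worst-case growth rate over general goal spaces. It is $\gamma\sqrt{K/(1-\rho)}$ whenever this number exceeds one. When it is below one, the iterates are bounded, and they converge if $K=1$.
2. For uniform goals on a torus of dimension at least two, we show that stability is governed by $\rho\log K$. We locate the threshold up to factors depending on $\gamma$ and the dimension.
3. We show that with two actions, no choice of positive discount, gradient weight and sparsity level guarantees convergence.

We also note two simple changes to the loss that remove the instability.

## Preliminaries and Notation

An environment has states $s$, a set of $K$ actions, transitions $s'\sim\mathcal T(s,a)$, a goal space $G$, a reward $R(s',g)\in\{0,1\}$, and a discount $\gamma\in(0,1)$. Replayed goals are drawn from a probability measure $\mu$, independently of $(s,a,s')$, so there is no hindsight bias. Integrals are with respect to $\mu$ unless indicated otherwise. We allow three kinds of goal space:

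- a bounded Lipschitz domain, with a density bounded above and away from zero;
- a torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with uniform $\mu$;
- a *network*, meaning a connected finite union of line segments, with uniform $\mu$ and with derivatives taken along the segments.

Let $H=H^1(G)$ be the space of square-integrable functions with square-integrable gradient. On a network, its members are continuous at junctions. For a gradient weight $\alpha>0$, put
$$\|f\|^2=\int f^2+\alpha|\nabla f|^2 .$$
A *critic* is any measurable family $Q(s,a,\cdot)\in H$ with $\|Q\|:=\sup_{s,a}\|Q(s,a,\cdot)\|<\infty$. The value of the greedy actor is $V_s=\max_aQ(s,a,\cdot)$.

The exact sparse ReenGAGE update is
$$
(\mathcal BQ)(s,a,\cdot)=\operatorname*{arg\,min}_{q\in H}\ \mathbb E_{s'}\!\int (q-R-\gamma V)^2+\alpha(1-R)\,|\nabla q-\gamma\nabla V|^2, \tag{1}
$$
where $R=R(s',\cdot)$ and $V=V_{s'}$. We study the iterates $Q_0=0$ and $Q_{k+1}=\mathcal BQ_k$.

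Write $p(g)=\mathbb E_{s'}R(s',g)$ for the one-step success probability at $(s,a)$. For $\rho\in(0,1)$, we call the environment **$\rho$-sparse** if $p\le\rho$ almost everywhere, for all $(s,a)$. Its true Q-values then lie in $[0,\rho/(1-\gamma)]$.

The **growth rate** of the iterates is
$$\limsup_{k\to\infty}\ \sup_{s,a}\|Q_k(s,a,\cdot)\|_{L^2}^{1/k}.$$
The iterates **blow up** if this exceeds one. Blow-up thus refers to the Q-values themselves.

### Connection to Reward Smoothing

Fix $(s,a)$ and let $\langle f,\varphi\rangle_p=\int f\varphi+\alpha(1-p)\nabla f\cdot\nabla\varphi$. Since $p\le\rho<1$, this is an equivalent inner product on $H$. So (1) has a unique minimizer $q$, characterized by
$$
\langle q,\varphi\rangle_p=\int p\varphi+\gamma\,\mathbb E\!\int \big[V\varphi+\alpha(1-R)\nabla V\cdot\nabla\varphi\big]\qquad\text{for all }\varphi\in H. \tag{2}
$$
Define $\tilde p\in H$ and, for a vector field $F$, the function $\Pi_pF\in H$ by
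$$
\langle\tilde p,\varphi\rangle_p=\int p\varphi,\qquad \langle\Pi_pF,\varphi\rangle_p=\alpha\int(1-p)F\cdot\nabla\varphi .
$$
Substituting $1-R=(1-p)+(p-R)$ in (2) gives
$$
q=\tilde p+\gamma\,\mathbb EV+\gamma\,\Pi_p\!\left(\frac{\mathbb E[(p-R)\nabla V]}{1-p}\right). \tag{3}
$$

The first two terms are an ordinary Bellman update for the smoothed reward $\tilde p$. The field in the last term equals $\mathbb E[\nabla V\mid R=0]-\mathbb E\nabla V$, which is the bias noted by Levine and Feizi. The operator $\Pi_p$ turns this error in gradients into an error in values.

## Theoretical Properties

Throughout this section, $\gamma,\rho\in(0,1)$ and $\alpha>0$ are arbitrary. The examples may depend on them. All proofs appear in the appendix.

### General Goal Spaces

**Proposition 1.** *Let $K\ge1$ and $\Lambda^*=\gamma\sqrt{K/(1-\rho)}$.*

*(a) In every $\rho$-sparse environment with $K$ actions,*
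$$\|\mathcal BQ\|\le\Lambda^*\|Q\|+\rho/\sqrt{1-\rho}.$$
*Hence the growth rate is at most $\max(1,\Lambda^*)$, and the iterates are bounded if $\Lambda^*<1$. If $\Lambda^*<1$ and $K=1$, they converge geometrically to the unique fixed point.*

*(b) If $1<\Lambda<\Lambda^*$, some $\rho$-sparse environment with $K$ actions and finitely many states has growth rate above $\Lambda$. Its goals are uniform on a network, and its reward is $\mathbf 1\{\|s'-g\|_\infty\le\varepsilon\}$ for some $\varepsilon>0$.*

Blow-up is therefore possible exactly when $K\gamma^2>1-\rho$. For example, with two actions it is possible at every $\gamma\ge1/\sqrt2$, however rare the rewards are.

Both factors in $\Lambda^*$ come from assembling functions whose gradients occupy different parts of $G$. The maximum over actions can collect the gradient energy of $K$ such functions. The mask can hide each successor on the goals where its value is flat, which multiplies the energy by a further $1/(1-\rho)$. The main difficulty is to repeat this forever with finitely many states. We do so with three updates that move the collected energy back into any one of the original parts, at a loss that does not depend on the number of parts.

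### Uniform Goals on a Torus

On a regular goal space, concentrating energy is more costly, and the threshold has a different form.

**Proposition 2.** *Let goals be uniform on $\mathbb T^d$, with $d\ge2$. There is a constant $c_d>0$, depending only on $d$, such that:*

*(a) If $\rho\log(eK/\rho)\le c_d(1-\gamma)^2$, the iterates are bounded in every $\rho$-sparse environment with $K$ actions.*

*(b) If $\gamma^2\rho\log K\ge10$, the iterates blow up in some $\rho$-sparse environment with $K$ actions and a continuous state space.*

For fixed $d$ and $\gamma$, the least $K$ that permits blow-up is thus $\exp(\Theta(1/\rho))$ as $\rho\to0$, uniformly in $\alpha$. The example in (b) also works with action space $[0,1]$. With continuous actions, blow-up is therefore possible at every $\gamma$, $\rho$ and $\alpha$.

### Oscillation with Two Actions

The boundedness statements above cannot be strengthened to convergence for any $K\ge2$.

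**Proposition 3.** *For every $d\ge1$, there is a $\rho$-sparse environment with two actions, continuous states and uniform goals on $\mathbb T^d$ in which the iterates do not converge. At some states, the greedy action changes at every iteration after the second, on at least half of the goals.*

The example uses two action values that cross many times. A small change in one of them then causes a large change in the gradient of their maximum. The mask converts this back into a change of values.

## Proposed Modification

Equation (3) locates the instability in the correlation between the mask and the next state. Removing that correlation is enough.

**Proposition 4.** *Consider any environment with finitely many actions, not necessarily $\rho$-sparse.*

*(a) Delete the factor $1-R$ from (1). The update becomes value iteration for the reward*
$$\bar p=\operatorname*{arg\,min}_{f\in H}\int(f-p)^2+\alpha|\nabla f|^2,$$
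*and it converges uniformly at rate $\gamma$.*

*(b) Suppose that $\sup_{s,a}\|p\|<\infty$. Write the critic as a sum of two parts. Fit the first to $R$ using values only, and fit the second to $\gamma V$ using values and unmasked gradients. The iterates converge uniformly, at rate $\gamma$, to the true optimal Q-function.*

Deleting the mask preserves the $O(d)$ sample bound in the sparse example of Levine and Feizi. There, the trainable parameter enters the loss only on transitions where the mask already equals one.

## Related Works

The closest work is Levine and Feizi (2023), which introduces the loss in (1), identifies its bias, and proves sample bounds for two parametric families. It does not analyze the iterated update for general critics.

Gradient matching in supervised learning appears in Zagoruyko and Komodakis (2017) and Czarnecki et al. (2017). D'Oro and Jaśkowski (2020) and Schramm, Perrin-Gilbert and Carpentier (2025) match action or state derivatives of Bellman targets. Debes and Tuytelaars (2026) prove a sufficient condition for contraction of a distributional, fixed-policy operator of this kind, in terms of Jacobian bounds for the dynamics and policy. Our setting differs because goals do not affect the dynamics, so no such Jacobian arises. Our results also include the maximum over actions and come with matching counterexamples.

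Divergence caused by function approximation is classical (Baird 1995; Tsitsiklis and Van Roy 1996). Fairbank and Alonso (2012) show it for value-gradient methods. Our critics instead range over all of $H$, separately for each state and action. Schroecker and Isbell (2020) and Blier and Ollivier (2021) study hindsight bias, a related selection effect on the next state.

Two analytic ideas below are borrowed. Proposition 2(a) uses the perturbation argument of Meyers (1963). Proposition 2(b) uses $x\log(1/|g|)$, the standard example showing that projection onto gradients is unbounded on $L^\infty$.

## Limitations and Conclusion

We analyze exact updates with a hard maximum. We do not model finite samples, neural optimization, target clipping, Polyak averaging or goal distributions that depend on the state. The examples are worst-case constructions, and those in Proposition 1(b) are large and have goals on a one-dimensional set. They show failure of the critic, and we make no claim about lost return. The assumption $\rho<1$ excludes deterministic goal-reaching tasks, so the results do not explain the instability that Levine and Feizi observed on HandReach.

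Within this model, the mask can turn a convergent method into a divergent one, and no fixed positive $\alpha$ is small enough to prevent this. It would be useful to test whether the modifications in Proposition 4 retain the empirical gains of ReenGAGE.

# Appendix: Proofs

We use two standard facts about the maximum of finitely many $H^1$ functions. At almost every point, its value and gradient agree with those of one of the functions. It also depends continuously on the functions in $H^1$. We set $\operatorname{sgn}0=0$.

## Conventions for the Examples

We describe environments by *modes*. For each mode and action, we specify a random next mode together with a random *profile* $r:G\to[0,1]$. The next state consists of that mode and the set $\{g:r(g)>\vartheta\}$, where $\vartheta$ is independent and uniform on $[0,1]$. The reward is the indicator of this set, so its conditional mean is $r$.

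Transitions depend on the current state only through its mode, and hence so do the iterates. If there are finitely many modes and profiles, and each profile takes finitely many values, then there are finitely many states. Where no action is mentioned, all actions behave identically.

Put
$$\beta=\alpha(1-\rho),\qquad \kappa=\min(\rho,1-\rho),\qquad c=\frac{\gamma\kappa}{1-\rho}\in[\gamma\rho,\gamma].$$
Write $\Pi$ for $\Pi_p$ when $p\equiv\rho$. Thus $h=\Pi F$ is the solution of
$$\int h\varphi+\beta\nabla h\cdot\nabla\varphi=\beta\int F\cdot\nabla\varphi\qquad\text{for all }\varphi\in H, \tag{4}$$
and it has mean zero. We use three cases of (3).

- If $r$ is nonrandom, then $q=\tilde p+\gamma\mathbb EV$.
- If $\mathbb Er\equiv\rho$, then
$$q=\rho+\gamma\mathbb EV+\tfrac{\gamma}{1-\rho}\,\Pi\,\mathbb E[(\rho-r)\nabla V]. \tag{5}$$
- A *signal* is a random function $\sigma$ with $|\sigma|\le1$ and $\mathbb E\sigma\equiv0$. It specifies the profile $r=\rho-\kappa\sigma$, for which
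$$q=\rho+\gamma\mathbb EV+c\,\Pi\,\mathbb E[\sigma\nabla V]. \tag{6}$$

In each case, adding the same function $U$ to every successor's value adds $\gamma U$ to $q$.

On a torus, if the data in (1) depend on only some coordinates, so does the minimizer, by uniqueness and translation invariance. Examples therefore extend to higher-dimensional tori.

Finally, let $f$ denote $\tilde p$ on the circle for $p(x)=\frac\rho2(1+\cos x)$. It is even. It is also nonconstant, because a constant solution would have to equal $p$. Put $w^\circ=\int|f'|>0$.

## Proposition 1(a) (Upper bound)

Take $\varphi=q$ in (2). Since $\mathbb E(1-R)=1-p$, Cauchy–Schwarz gives
$$\langle q,q\rangle_p\le\Big(\rho+\gamma\sup_s\|V_s\|\Big)\langle q,q\rangle_p^{1/2}.$$
We also have $\langle q,q\rangle_p\ge(1-\rho)\|q\|^2$ and
$$\|V_s\|^2\le\sum_a\|Q(s,a,\cdot)\|^2\le K\|Q\|^2.$$
This proves the inequality.

If $K=1$, the difference of two updates satisfies (2) without the term $\int p\varphi$. The same argument shows that $\mathcal B$ is $\Lambda^*$-Lipschitz, and Banach's fixed point theorem applies. ∎

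## Proposition 1(b) (Finite-state example)

### Problem setting

**Sizes.** Choose an integer $n_0\ge1$ with
$$\Theta:=K\Big(\frac1{1-\rho}-\frac1{n_0}\Big)>(\Lambda/\gamma)^2.$$
For $l=1,\dots,n$, let $m_l=\lfloor n_{l-1}/(1-\rho)\rfloor\ge n_{l-1}$ and $n_l=Km_l$. Then $N:=n_n\ge n_0\Theta^n$.

Let $S_N=\mathbb E|\xi_1+\dots+\xi_N|$ for independent uniform signs $\xi_j$. The sum has second moment $N$ and fourth moment at most $3N^2$, so Hölder's inequality gives $S_N\ge\sqrt{N/3}$. We can therefore fix $n$ so large that
$$\lambda_\infty:=\frac{c^3\gamma^nS_N}{18n_0}>\Lambda^{n+3}. \tag{7}$$

**Goals.** Take the graph of the cube $\{\pm1\}^N$, and join a new center to each vertex $v$ by a *spoke*. Every edge has length one and mass $2^{-N}$. (Normalizing the total mass would not change the update.) We first treat $\beta$ as a large free parameter, and rescale at the end.

Let $E_i$ be the union of the cube edges in direction $i$. Parametrize these edges by $t\in[0,1]$ from $v_i=-1$ to $v_i=1$, and parametrize spokes outward from the center. Define:

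- $\zeta=\operatorname{sgn}(\frac12-t)$ on cube edges;
- for $I\subseteq[N]$, the function $\tau_I$, equal to $\min(t,1-t)$ on $\bigcup_{i\in I}E_i$ and zero elsewhere.

By *flip $i$* we mean the graph symmetry that negates coordinate $i$.

**Modes.** There are $n+3$ layers, named $0,\dots,n,X,Y$. Layer $l$ contains $\emptyset$ and all subsets of $[N]$ of size $n_l$. Layer $X$ contains all $\xi\in\{\pm1\}^N$, the vector $\xi=0$, and a mode $\circ$. Layer $Y$ contains the pairs $(i,b)\in[N]\times\{\pm1\}$.

**Transitions.**

- *From layer $l\ge1$ to layer $l-1$.* Split each nonempty mode $I$ into blocks $I_1,\dots,I_K$ of size $m_l$. Action $a$ leads to a uniform subset $I'\subseteq I_a$ of size $n_{l-1}$. On $E_j$ with $j\in I_a$, set
$$1-r=\frac{(1-\rho)m_l}{n_{l-1}}\,\mathbf 1\{j\in I'\}.$$
Elsewhere set $r=\rho$. Then $r\in[0,1]$ and $\mathbb Er\equiv\rho$. Mode $\emptyset$ leads to $\emptyset$ with $r\equiv\rho$.
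- *From $X$ to layer $n$.* Every mode leads to $[N]$ or $\emptyset$, with probability $\frac12$ each. Mode $\xi$ uses the signal $\pm\sum_j\xi_j\zeta\mathbf 1_{E_j}$, with the plus sign for $[N]$. Mode $\circ$ uses the nonrandom profile that is $\rho$ on the inner half of each spoke and zero elsewhere.
- *From $Y$ to $X$.* With probability $\frac12$, mode $(i,b)$ leads to a uniform $\xi\in\{\pm1\}^N$, with signal $bv_i\operatorname{sgn}(\xi\cdot v)$ on spoke $v$. With probability $\frac14$ each, it leads to $\circ$ or $0$, with respective signals $\pm bv_i\psi(t)$ on spoke $v$. These signals vanish on cube edges. The step function $\psi$, with $|\psi|\le1$, is chosen below.
- *From layer $0$ to $Y$.* A nonempty mode $I$ leads to a uniform $(i,b)\in I\times\{\pm1\}$, with signal $b\zeta\mathbf 1_{E_i}$. Mode $\emptyset$ leads to $(1,b)$ with uniform $b$ and zero signal.

This environment is finite and $\rho$-sparse.

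### Analysis

**Two facts about $\Pi$.** Let $\chi_i$ equal $v_i$ at each cube vertex $v$, vanish at the center, and be linear on edges. Put $\hat\varphi(i)=2^{-N}\sum_vv_i\varphi(v)$. In $\int\chi_i'\varphi'$, the spokes contribute $\hat\varphi(i)$, the set $E_i$ contributes $2\hat\varphi(i)$, and the other edges contribute nothing.

Let $\Pi_\infty F$ be the mean-zero function whose derivative is the $L^2$ projection of $F$ onto $\{\varphi':\varphi\in H\}$. The preceding computation shows that
$$\Pi_\infty(\mathbf 1_{E_i}\chi_i')=\tfrac23\chi_i. \tag{8}$$

*Fact A. If $F_\beta\to F$ in $L^2$ as $\beta\to\infty$, then $\Pi F_\beta\to\Pi_\infty F$ in $H^1$.*

By (4), $h=\Pi F_\beta$ has mean zero and $\|h'\|_{L^2}\le\|F_\beta\|_{L^2}$. So $h$ is bounded in $H^1$, by Poincaré's inequality. The difference $e=h-\Pi_\infty F$ has mean zero and satisfies
$$\int e'^2=\int(F_\beta-F)e'-\beta^{-1}\int he\longrightarrow0.$$
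This proves Fact A.

Next let $\chi_i^\beta$ have the same vertex values as $\chi_i$ and solve $\chi=\beta\chi''$ on each edge. It converges to $\chi_i$ in $C^1$ on each edge. On spoke $v$ its derivative is $v_i\omega_\beta(t)$, where $\omega_\beta>0$ and $\omega_\beta\to1$ uniformly. Integration by parts leaves only vertex terms, and those at the center cancel. Hence
$$\int\chi_i^\beta\varphi+\beta(\chi_i^\beta)'\varphi'=\beta\theta_\beta\,\hat\varphi(i), \tag{9}$$
for a constant $\theta_\beta>0$ that tends to $3$.

*Fact B. Suppose $F=v_i\phi(t)$ on each spoke $v$, and $F=0$ on cube edges. Then, on cube edges,*
$$\Pi F=\Phi_\beta(\phi)\,\chi_i^\beta,\qquad \Phi_\beta(\phi):=\theta_\beta^{-1}\int_0^1\phi\,\omega_\beta\,dt.$$

Indeed, $\Pi F$ is odd under flip $i$ and even under the other flips. Its values at cube vertices are therefore a fixed multiple of $v_i$. It solves $h=\beta h''$ on cube edges, so there it is that multiple of $\chi_i^\beta$. Taking $\varphi=\chi_i^\beta$ in (4) and using (9) identifies the multiple.

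**One circuit of the layers.** For a nonempty mode $I$ in layer $0$, define
$$T_{0,I}=\Pi\Big(\sum_{i\in I}\zeta\mathbf 1_{E_i}(\chi_i^\beta)'\Big).$$
This function is invariant under all flips. Suppose that at some iteration
$$V_I-V_\emptyset=z\,T_{0,I}\quad\text{for all such }I,\qquad z\ge0. \tag{10}$$
This holds at iteration zero, with $z=0$. We follow it through $n+3$ updates.

*Layers $1$ to $n$.* By (5) and $z\ge0$, after $l$ updates we have $V_I-V_\emptyset=zT_{l,I}$ in layer $l$, where
$$T_{l,I}=\max_a\Big\{\gamma\,\mathbb ET_{l-1,I'}+\tfrac{\gamma}{1-\rho}\,\Pi\,\mathbb E\big[(\rho-r)T_{l-1,I'}'\big]\Big\}.$$
These functions are again invariant under flips. We claim that, as $\beta\to\infty$,
$$T_{l,I}\to2\gamma^l\tau_I+C_l\quad\text{in }H^1, \tag{11}$$
where the constant $C_l$ does not depend on $I$.

For $l=0$ this is Fact A. For the induction step, $r$ is constant on each $E_j$, so $\mathbb E[(\rho-r)\tau_{I'}']$ is already the derivative of a member of $H$. By Fact A, the expression in braces converges to a function with derivative
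$$2\gamma^l\,\frac{\mathbb E[(1-r)\tau_{I'}']}{1-\rho}=2\gamma^l\tau_{I_a}'.$$
The mean of this limit depends only on $l$, and so does the mean of $\tau_{I_a}$. The limit is therefore $2\gamma^l\tau_{I_a}+C_l$. Since $\max_a\tau_{I_a}=\tau_I$, continuity of the maximum proves (11).

*Layer $X$.* By (6),
$$V_\xi-V_0=\frac{cz}2\sum_j\xi_jh_j,\qquad h_j=\Pi\big(\zeta\mathbf 1_{E_j}T_{n,[N]}'\big).$$
The function $h_j$ is odd under flip $j$ and even under the others. On spoke $v$ it therefore has the form $v_j\eta_j(t)$. By (11), the argument of $\Pi$ tends to $\gamma^n\mathbf 1_{E_j}\chi_j'$. Fact A and (8) now give
$$\eta_j'\to\tfrac23\gamma^n\quad\text{in }L^2(0,1).$$

Also $V_\circ-V_0=\tilde p-\rho$, where $p$ is the profile of $\circ$. By symmetry, $\tilde p$ is the same function $\eta_\circ(t)$ on every spoke. This function is nonconstant. Otherwise, test functions supported in a spoke would force it to equal the nonconstant $p$. Choose the step function $\psi$ so that $\Phi_\beta(\psi\eta_\circ')>0$.

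*Layer $Y$.* For every $v$ and $j$, symmetry gives $\mathbb E[\operatorname{sgn}(\xi\cdot v)\,\xi_jv_j]=S_N/N$. Hence (6) gives
$$V_{(i,b)}=U+bc\,\Pi F_i,$$
where $U$ does not depend on $(i,b)$, and $F_i$ is the field in Fact B with
$$\phi=\frac{czS_N}{4N}\sum_j\eta_j'+\frac14\psi\eta_\circ'.$$

*Layer $0$.* By (6) and Fact B,
$$V_I-V_\emptyset=\frac{c^2}{n_0}\Phi_\beta(\phi)\,T_{0,I}.$$

Thus (10) holds again, exactly and at finite $\beta$, with $z$ replaced by $\lambda_\beta z+z^\circ$. Here $z^\circ>0$, and
$$\lambda_\beta=\frac{c^3S_N}{4n_0N}\sum_j\Phi_\beta(\eta_j')\ \longrightarrow\ \frac{c^3S_N}{4n_0}\cdot\frac13\cdot\frac23\gamma^n=\lambda_\infty .$$
The number $\lambda_\beta$ does not depend on $\psi$. By (7) and (11), we can fix $\beta$ so that $\lambda_\beta>\Lambda^{n+3}$ and $T_{0,I}\ne0$. After $j\ge1$ circuits, $z\ge z^\circ\lambda_\beta^{j-1}$. The growth rate therefore exceeds $\Lambda$.

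**The prescribed $\alpha$ and the form of the reward.** Embed the graph in $\mathbb R^3$ with its edges as polygonal arcs of equal length, meeting only at common vertices. Each state $s$ is rewarded on a finite union of intervals $B_s$. Let $Z$ consist of all vertices and all endpoints of these intervals.

For each state $s$, append a coordinate equal to $-\operatorname{dist}(g,Z)$ on $B_s$ and $+\operatorname{dist}(g,Z)$ elsewhere, using distance in the graph. Each new coordinate is continuous and piecewise linear with slopes $\pm1$. The enlarged embedding therefore still has constant speed.

Multiplying all lengths by $L$ has the same effect in (1) as replacing $\alpha$ by $\alpha/L^2$. We can thus rescale the embedding so that the prescribed $\alpha$ produces the chosen $\beta$.

Finally, take $\varepsilon\ge\max_g\|g\|_\infty$ and place state $s$ at $-\varepsilon e_s$, where $e_s$ is the unit vector of its coordinate. For $g\notin Z$, we have $\|s-g\|_\infty\le\varepsilon$ exactly when $g\in B_s$. ∎

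## Proposition 2(a) (Upper bound on the torus)

Put $\mathcal D\varphi=(\varphi,\sqrt\alpha\,\nabla\varphi)$. Let $\Gamma$ be the orthogonal projection of $L^2(\mathbb T^d;\mathbb R^{1+d})$ onto $\mathcal DH$. It is the Fourier multiplier $\omega\omega^*/|\omega|^2$, where $\omega=(1,i\sqrt\alpha\,\xi)$.

We use the Mikhlin multiplier theorem with transference (Grafakos 2014, Theorems 6.2.7 and 4.3.7). It states that a smooth symbol on $\mathbb R^d$, whose derivatives of each order $j\le\lfloor d/2\rfloor+1$ are bounded by $A|\xi|^{-j}$, has norm $O_d(A\nu)$ on $L^\nu(\mathbb T^d)$ for $\nu\ge2$. The entries of our symbol satisfy these bounds, which are invariant under dilation. Hence
$$\|\Gamma\|_{L^\nu\to L^\nu}\le C_d\,\nu,$$
with $C_d$ independent of $\alpha$.

Set $\eta=1-\gamma$, $\nu=4\log(eK/\rho)/\eta$ and $\delta=C_d\nu\rho$. With $c_d=1/(32C_d)$, the hypothesis gives $\delta\le\eta/8$. Let
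$$\|Q\|_{(\nu)}=\sup_{s,a}\|\mathcal DQ(s,a,\cdot)\|_{L^\nu},$$
and suppose that it is finite. Then $\|\mathcal DV\|_{L^\nu}\le K^{1/\nu}\|Q\|_{(\nu)}$. Hölder's inequality also gives, pointwise,
$$|\mathbb E[R\nabla V]|\le\rho^{1-1/\nu}\,(\mathbb E|\nabla V|^\nu)^{1/\nu}.$$

Equation (2) can be written as
$$\mathcal Dq=\gamma\,\mathbb E\mathcal DV+\Gamma\big(p,\ p\sqrt\alpha\,\nabla q-\gamma\sqrt\alpha\,\mathbb E[R\nabla V]\big).$$
As a function of the field $\mathcal Dq$, the right side is a contraction on $L^2$ with constant $\rho$. It is also a contraction on $L^\nu\subset L^2$ with constant $\delta$. The two fixed points coincide, so $\mathcal Dq\in L^\nu$ and
$$(1-\delta)\|\mathcal BQ\|_{(\nu)}\le\delta+\gamma(K/\rho)^{1/\nu}(1+\delta)\|Q\|_{(\nu)}.$$
After division by $1-\delta$, the coefficient of $\|Q\|_{(\nu)}$ is at most $\exp(-\eta+\eta/4+3\delta)<1$. The iterates are therefore bounded in $\|\cdot\|_{(\nu)}$, and hence in $\|\cdot\|$. ∎

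## Proposition 2(b) (Example on the torus)

### Problem setting

It suffices to take $d=2$. Let $m=\lfloor\sqrt K\rfloor$ and $M=\log m$. The hypothesis gives $\gamma cM\ge\gamma^2\rho M\ge5-\log2>4$.

Put $\delta_j=m^{-j}\min(1,\sqrt\beta)$, and let $D_j$ be the disc of radius $\delta_j$ about the origin. For $u\in\{\pm e_1,\pm e_2\}$, define
$$L_j(g)=\min\{M,\log_+(\delta_j/|g|)\},\qquad h_{j,u}(g)=(u\cdot g)L_j(g).$$
Then $h_{j,u}$ vanishes outside $D_j$ and has gradient $Mu$ on $D_{j+1}$.

We claim that $h_{j,u}=2\Pi J_{j,u}$ for a field $J_{j,u}$ supported in $D_j$ with $|J_{j,u}|\le1$. By rotation, take $u=e_1$. Write $g=(x,y)$, drop the subscripts, and set
$$2J=\big(x\partial_xL-y\partial_yL,\ x\partial_yL+y\partial_xL\big)-\frac{e_1}\beta\int_{-\delta_j}^xh(x',y)\,dx'.$$
The first term is $\nabla h$ minus the divergence-free field $(\partial_y,-\partial_x)(yL)$. Its length is $|g||\nabla L|\le1$. The second term vanishes outside $D_j$ because $h$ is odd in $x$. Its length is at most $\delta_j^2/\beta\le1$, because $|h|\le\delta_j/e$. Integration by parts verifies (4), which proves the claim.

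For an integer $n\ge1$ chosen below, define
$$W_u(g)=\sum_{a\in\{0,\dots,m^n-1\}^2}h_{n,u}^+(g-2\delta_na),\qquad W_u^\circ(g)=f(u\cdot g).$$
The summands of $W_u$ are nonzero on disjoint discs. Let $\psi_u=\operatorname{sgn}(u\cdot\nabla W_u)$ and $\psi_u^\circ=\operatorname{sgn}(u\cdot\nabla W_u^\circ)$. The means of these functions do not depend on $u$.

Each summand of $W_u$ is symmetric about an axis parallel to $u$, and $h_{n,u}(g)=m^{-n}h_{0,u}(m^ng)$. Therefore
$$\int\psi_u\nabla W_u=wu,\qquad\int\psi_u^\circ\nabla W_u^\circ=w^\circ u, \tag{12}$$
where $w=\int|u\cdot\nabla h_{0,u}^+|>0$ depends on neither $u$ nor $n$.

There are layers $F_0,\dots,F_n$, layers $C_1,\dots,C_n$, and a seed layer. Each contains modes $(u,t)$ with $t\in\mathbb T^2$. There is also an absorbing sink with zero profile. Write $C_0=F_n$.

- From $F_{j+1}$, mode $(u,t)$ leads to $(u',t)$ in $F_j$, with $u'$ uniform. The signal is $u'\cdot J_{j+1,u}(g-t)$.
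- From $C_l$, action $a\in\{0,\dots,m-1\}^2$ takes $(u,t)$ to $(u,\,t+2m^{l-1}\delta_na)$ in $C_{l-1}$, with zero signal. Any remaining actions duplicate these.
- From $F_0$, mode $(u,t)$ leads to a uniform $(u',t')$, in $C_n$ or in the seed layer with probability $\frac12$ each. The signal is $(u'\cdot J_{0,u}(g-t))\,\psi_{u'}(g-t')$, with $\psi_{u'}^\circ$ replacing $\psi_{u'}$ for a seed.
- Seed $(u,t)$ leads to the sink, with nonrandom profile $\frac\rho2\big(1+\cos(u\cdot(g-t))\big)$.

All signals have mean zero because $\mathbb Eu'=0$. So the environment is $\rho$-sparse.

### Analysis

From the first iteration on, seed $(u,t)$ has value $W_u^\circ(g-t)$. We describe other values up to a constant that is common to all modes of a layer.

Suppose that the modes $(u,t)$ of $F_0$ have values $zh_{0,u}(g-t)$, with $z\ge0$. This holds initially, with $z=0$.

If the amplitude in $F_j$ is $z_j$, then $\mathbb E[u'u'^{\top}]=\frac12\mathrm{Id}$ gives
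$$\mathbb E[\sigma\nabla V]=\tfrac12z_jM\,J_{j+1,u}(g-t),$$
and $\mathbb EV$ is constant. By (6), the amplitude in $F_{j+1}$ after one update is $z_jcM/4$. After $n$ updates, the values in $F_n$ are $(cM/4)^nz\,h_{n,u}(g-t)$.

The maximum of two or more functions that are nonzero on disjoint sets is the sum of their positive parts. So after $n$ more updates, the values in $C_n$ are
$$z'W_u(g-t),\qquad z'=(\gamma cM/4)^nz.$$

In the update at $F_0$, averaging over $t'$ makes $\mathbb EV$ constant. By (12),
$$\mathbb E[\sigma\nabla V]=\tfrac14(wz'+w^\circ)\,J_{0,u}(g-t).$$
After $2n+1$ updates, $F_0$ therefore has its original form, with
$$z\ \longmapsto\ \frac{cw}8\Big(\frac{\gamma cM}4\Big)^nz+\frac{cw^\circ}8 .$$
Choose $n$ so that the coefficient of $z$ exceeds one. Since $h_{0,u}$ is nonzero and has mean zero, the iterates blow up.

For action space $[0,1]$, let the action in each $C_l$ follow a continuous path of mixtures through all $m^2$ moves. These moves have zero signal, so their Q-values mix linearly. The maxima are unchanged, and the same analysis applies. ∎

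## Proposition 3 (Oscillation example)

### Problem setting

It suffices to take $d=1$. Put $\nu_j=\beta j/(1+\beta j^2)$. By (4),
$$\Pi(\cos jx)=\nu_j\sin jx,\qquad\Pi(-\sin x)=\nu_1\cos x.$$
Choose an even integer $M>32\sqrt2/(c\nu_1)$, and set
$$A=\tfrac12cw^\circ M\nu_M,\qquad B=\frac{c\nu_1A}{32},\qquad\theta=\frac{A}{16w^\circ}.$$
Then $B>\sqrt2A/M$ and $0<\theta<1$. With $I=[-\pi/4,\pi/4]$, define
$$\psi(x)=\cos(Mx)\big(\mathbf 1_I(x)-\mathbf 1_{\pi+I}(x)\big),\qquad\psi^\circ=\operatorname{sgn}f'.$$
Both functions have mean zero.

There are main modes $t\in\mathbb T$, seed modes $t\in\mathbb T$, and an absorbing sink with zero profile. Seed $t$ leads to the sink with profile $\frac\rho2(1+\cos(g-t))$.

From main mode $t$, both actions draw a uniform $t'$. They lead to main mode $t'$ or seed $t'$, with probability $\frac12$ each. With $x=g-t$ and $x'=g-t'$, the signals are:

| | To a main mode | To a seed |
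|---|---|---|
| Action 1 | $0$ | $\cos(Mx)\,\psi^\circ(x')$ |
| Action 2 | $-\sin(x)\,\psi(x')$ | $-\theta\sin(x)\,\psi^\circ(x')$ |

### Analysis

For $k\ge1$, seed $t$ has value $f(g-t)$. By translation invariance, main mode $t$ has value $V_k(g-t)$ for some function $V_k$, and $V_1$ is constant. Equation (6) gives, for $k\ge2$,
$$Q_k(t,1,g)=C_k+\frac AM\sin Mx,\qquad Q_k(t,2,g)=C_k+b_k\cos x.$$
The constant $C_k$ is the same for both actions, and for $k\ge1$,
$$b_{k+1}=B\Big(1+\frac{16}A\int\psi V_k'\Big).$$
In particular, $b_2=B$.

Suppose that $b_k\ge B$. Action 2 is then strictly greedy on $I$, where $V_k'=-b_k\sin x$. This arc contributes zero to $\int\psi V_k'$, by oddness. Action 1 is strictly greedy on $\pi+I$, where $V_k'=A\cos Mx$. This arc contributes
$$-\frac A{2\pi}\int_{-\pi/4}^{\pi/4}\cos^2(Mx)\,dx=-\frac A8.$$
Hence $b_{k+1}=-B$.

If $b_k\le-B$, the two arcs exchange roles. The integral is then $A/8$, and $b_{k+1}=3B$.

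The sequence $b_2,b_3,\dots$ is therefore $B,-B,3B,-B,3B,\dots$. The greedy action alternates on $I\cup(\pi+I)$, which has measure $\frac12$. ∎

## Proposition 4 (Unmasked updates)

(a) Substitute $q=\gamma\mathbb EV+h$ in the unmasked loss. Up to terms independent of $h$, it becomes $\int(h-p)^2+\alpha|\nabla h|^2$. Hence $q=\bar p+\gamma\mathbb EV$. Truncating $h$ to $[0,1]$ does not increase this objective, so $0\le\bar p\le1$. The update is thus a Bellman update for a bounded reward, which is a $\gamma$-contraction in the supremum norm.

(b) The two minimizers are $p$ and $\gamma\mathbb EV$. Their sum is again a critic, and it is the Bellman update for the true reward. ∎
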